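\documentclass[acmsmall,manuscript,screen,nonacm]{acmart}

\usepackage{enumitem}
\newcommand{\num}{\mathbb{Z}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\APF}{\mathsf{APF}}
\newcommand{\DIF}{\mathsf{DIF}}
\newcommand{\CAL}{\mathsf{CAL}}
\newcommand{\FLAT}{\mathsf{FLAT}}
\newcommand{\FOLD}{\mathsf{FOLD}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\LU}{\mathcal{L}_{\mathsf{U}}}
\newcommand{\LG}{\mathcal{L}_{\mathsf{G}}}
\newcommand{\LQA}{\mathcal{L}_{\mathsf{QA}}}
\newcommand{\SU}{\mathcal{S}_{\mathsf{U}}}
\newcommand{\Get}{\mathit{get}}
\newcommand{\Gap}{\mathit{gap}}
\newcommand{\Tower}{\textsc{Tower}}
\newtheorem{remark}{Remark}

\begin{document}

\title{Unifying Five Array Logics in Set Theory: The Three Maximal Decidable Combinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cristi\'a and Rossi ask whether set theory can unify and extend the known decidable array logics, and at what cost. We answer these questions for five logics, read over finite integer arrays: the array property fragment, the difference logic of Habermehl, Iosif and Vojnar, combinatory array logic, flat array properties, and array folds logic. When the logics share arrays and integer variables, exactly three combinations are maximal among the decidable ones. The main case is that of difference properties with folds, which joins sortedness and constraints between neighbouring cells with counting automata. It defines nonlinear relations between integers. We prove that it is nevertheless decidable, and that it is \Tower-complete, while every other decidable combination is elementary. One decidable language of sets, with three kinds of arrays, contains all three combinations.
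\end{abstract}

\maketitle

\section{INTRODUCTION}\label{intro}

Let an array of length $N$ be the set of pairs $A=\{(1,A[1]),\dots,(N,A[N])\}$. The following program counts how often $A$ climbs from a low threshold to a high one.
\begin{verbatim}
    int climbs(A,N,lo,hi) {
      k := 0; low := false;
      for i := 1 to N
        if (A[i] <= lo) low := true;
        else if (low && A[i] >= hi) { k := k + 1; low := false; }
      return k;
    }
\end{verbatim}
Suppose that $A$ samples a signal that rises slowly. A restricted universal quantifier (RUQ) states this:
\[
\textsc{Pre: }\quad lo<hi\ \land\ (\forall (i,x),(j,y)\in A: j=i+1\implies y\le x+1).
\]
The loop is a term of array folds logic \cite{DHK}. The pre-condition belongs to the logic of Habermehl, Iosif and Vojnar \cite{HIV}. Each logic is decided by a reduction to Presburger arithmetic. However, some array of length $N$ satisfying the pre-condition makes the program return $k\ge0$ if and only if
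\begin{equation}\label{eq:product}
k\cdot(hi-lo+1)\le N .
\end{equation}
Hence the two logics together define a relation that is not Presburger definable, and a different method is needed to decide their combination.

Cristi\'a and Rossi \cite{CR} propose set theory as a framework for reasoning about arrays. After surveying the decidable array logics, they ask whether set theory can model all of them, whether it can extend them, and whether the resulting algorithms would be efficient. They ask in particular for a decidable language that has both quantified properties and folds. Any such unification depends on knowing which logics may be applied to the same arrays.

We settle this for five of the logics in their survey: the array property fragment $\APF$ \cite{BMS}, the difference properties $\DIF$ \cite{HIV}, combinatory array logic with cardinalities $\CAL$ \cite{MB,RK22}, flat properties with counting $\FLAT$ \cite{AGS,AGP}, and array folds $\FOLD$ \cite{DHK}. Definition~\ref{d:five} fixes the versions we use. For a set $\mathcal C$ of these logics, $\Lang[\mathcal C]$ consists of the Boolean combinations of their atoms, over shared finite integer arrays and shared integer variables.

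\begin{theorem}[Classification]\label{t:class}
Satisfiability of $\Lang[\mathcal C]$ is decidable if and only if $\mathcal C$ is contained in one of
\[
\{\DIF,\FOLD\},\qquad \{\CAL,\FLAT,\FOLD\},\qquad \{\APF,\CAL\}.
\]
\end{theorem}

\begin{theorem}[Cost]\label{t:cost}
Satisfiability of $\Lang[\DIF,\FOLD]$ is \Tower-complete under elementary reductions. Hardness holds with one array and one fold. All other decidable combinations are decidable in elementary time.
\end{theorem}

Here \Tower{} is the class of problems solvable in time bounded by a tower of exponentials whose height is elementary in the input size \cite{Schmitz}.

\paragraph{Contributions of the paper}
\begin{enumerate}
\item The main contribution is the decidability and the exact complexity class of $\Lang[\DIF,\FOLD]$. The other cases of Theorem~\ref{t:class} have short proofs along known lines.
\item We give one decidable set language, $\LU$, that contains the three maximal combinations (Theorem~\ref{t:lu}). Its core is the Boolean algebra of index sets with cardinality, comprehension, translation and a single form of RUQ.
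\item We also observe that the language $\LQA$ of \cite{CR} is undecidable, contrary to what is stated there (Proposition~\ref{p:lqa}). So a decidable unification cannot contain all of $\LQA$.
\end{enumerate}

\paragraph{Structure of the paper}
Section~\ref{language} defines the languages, and Section~\ref{expr} translates the three combinations into $\LU$. Section~\ref{solver} reduces $\LU$ to a problem about paths in graphs, which Section~\ref{proofs} solves. Section~\ref{limits} proves the lower bounds. Sections~\ref{relwork} and~\ref{concl} discuss earlier work and what remains open.

\section{$\LU$, A SET LANGUAGE FOR FIVE ARRAY LOGICS}\label{language}

There is a distinguished integer variable $N\ge1$. Arrays are functions from $[1,N]$ to $\num$, and the index variables $i,j$ range over $[1,N]$. We write $c$ for integer constants and $s,t$ for linear terms in the free integer variables. The letters $\phi,\theta$ denote Presburger formulas, which may mention the free integer variables besides the arguments shown. $\bar A[i]$ is a tuple of reads $A_1[i],\dots,A_k[i]$.

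\subsection{The five logics}

\begin{definition}[Atoms]\label{d:five}
Every $\Lang[\mathcal C]$ has as atoms the Presburger formulas and $\Get(A,s,t)$, which means $(s,t)\in A$. The five logics add the following atoms.
\begin{description}
\item[$\APF$.] $\forall i_1,\dots,i_k:\gamma\implies\phi(\bar A[i_1],\dots,\bar A[i_k])$. The guard $\gamma$ is built with $\land$ and $\lor$ from $\mathit{true}$, $i\le j$, $i\le t$ and $t\le i$.
\item[$\DIF$.] $\forall i,j:\gamma\implies\psi$, where $\psi$ is one of $A[i]-B[j]\le c$, $A[i]\le t$ and $t\le A[i]$. The guard $\gamma$ is a Boolean combination of $i-j\le c$, $i\le t$, $j\le t$, and congruences of $i$ or $j$ to a constant modulo a constant.
\item[$\CAL$.] $|\{i\in[s,s']\mid\phi(\bar A[i])\}|=t$.
\item[$\FLAT$.] $|\{i\mid\phi(i,\bar A[i])\}|=t$.
\item[$\FOLD$.] A fold is a complete deterministic finite automaton that reads one array $A$ from left to right. It has integer counters, initialized to terms. A transition adds constants to the counters. Its guard is a Boolean combination of $A[i]\le t$, $i\le t$ and $z\le t$, where $i$ is the current position and $z$ is a counter. Within each strongly connected component, each counter is either never increased or never decreased. The atom states that the final counter values equal given terms.
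\end{description}
\end{definition}

\begin{remark}[Conventions]
Some of the original logics use infinite arrays. We use finite ones throughout, as \cite{CR} does. A common length is no restriction, since every atom can be confined to a prefix. Array equality and update are definable in each of the first four logics. The \emph{break} instruction of \cite{DHK} is a move to a sink state. Our lower bounds use $\CAL$ and $\FLAT$ only in the form $\forall i:\phi$, so they also apply to the versions without counting.
\end{remark}

\subsection{Syntax and semantics of $\LU$}

\begin{definition}[The core language $\LG$]
Set terms denote subsets of $[1,N]$. They are given by
\[
X,Y::=\text{set variable}\ \mid\ X\cup Y\ \mid\ X\setminus Y\ \mid\ X+c\ \mid\ \{i\mid\theta(i)\},
\]
where $X+c$ is $\{i+c\mid i\in X\}\cap[1,N]$. Formulas are Boolean combinations of Presburger formulas, atoms $|X|=t$, and atoms
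\[
\Gap(X,Y,t)\iff(\forall i\in X,\ j\in Y: i<j\implies i+t\le j).
\]
\end{definition}

\begin{definition}[The language $\LU$]
$\LU$ extends $\LG$ with array variables and $\Get$ atoms. Each array variable has one of three kinds.
\begin{description}
\item[Kind $\mathsf d$.] These arrays may occur in $\DIF$ atoms and in set terms $\{i\mid A[i]\le t\}$.
\item[Kind $\mathsf f$.] These arrays may occur in set terms $\{i\mid\phi(i,\bar A[i])\}$.
\item[Kind $\mathsf p$.] These arrays may occur in $\APF$ and $\CAL$ atoms.
\end{description}
\end{definition}

All kinds share the integer variables. Kinds $\mathsf d$ and $\mathsf f$ also share sets of indexes.

\begin{theorem}\label{t:lu}
Satisfiability of $\LU$ is decidable and belongs to \Tower.
\end{theorem}

We use three classical constructions freely: quantifier elimination for Presburger arithmetic, the Presburger definition of the Parikh image of a regular language, and the computation of the minimal solutions of a linear system over $\nat$. They all take elementary time. We need one further result. A \emph{difference constraint} has the form $u-u'\le c$.

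\begin{theorem}[\cite{CJ,BIL,Kon}]\label{t:closure}
Let $R\subseteq\num^d\times\num^d$ be given by a conjunction of difference constraints. Then a Presburger definition of $\{(n,v,v')\mid n\ge0,\ (v,v')\in R^n\}$ can be computed in elementary time.
\end{theorem}

\section{EXPRESSING THE THREE COMBINATIONS IN $\LU$}\label{expr}

A condition is \emph{definable} in a language if it is equivalent to a formula of that language whose additional variables are existentially quantified. To \emph{guess} means to introduce such variables or to take a finite disjunction.

Intersection, inclusion, membership, intervals, and the minimum and maximum of a nonempty set are definable in $\LG$. So is every \emph{regular condition} on a tuple of $k$ sets, read as a word over $\{0,1\}^k$, or on a prefix $[1,t]$ of that word. Indeed, guess for each transition $e$ of an automaton the set $X_e$ of positions at which it is taken. Require that these sets partition the positions, agree with the letters, and start and end correctly. Finally, require that the positions in $X_e+1$ use transitions leaving the target of $e$.

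\begin{lemma}\label{l:fold}
A $\FOLD$ atom over an array of kind $\mathsf d$ or $\mathsf f$, and its negation, are definable in $\LU$ without $\Gap$.
\end{lemma}

\begin{proof}
Guess sets $X_e$ that describe a path of the automaton. The value of a counter $z$ just before position $s$ is its initial value plus a fixed linear combination of the numbers $|X_e\cap[1,s-1]|$. It remains to require that each $X_e$ is included in the set where the guard of $e$ holds. The tests $A[i]\le t$ and $i\le t$ are set terms.

Consider a test $z\le t$, and let the automaton have $h$ states. The path passes through at most $h$ strongly connected components, and $z$ is monotone in each. So $[1,N]$ splits into at most $2h$ intervals, each read from states of one component, such that the test has the same truth value at both ends of each interval. Guess such a splitting. By monotonicity, any such splitting determines the set where the test holds.

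The sets $X_e$ now describe the unique run. We can name its final counter values and compare them with the given terms.
\end{proof}

Give all arrays kind $\mathsf d$, or all kind $\mathsf f$, or all kind $\mathsf p$. By Lemma~\ref{l:fold}, this translates the three combinations of Theorem~\ref{t:class}, respectively, into $\LU$. Their decidability thus follows from Theorem~\ref{t:lu}.

\begin{example}
Binary search for $x$ in a sorted array finds a position $r$ with $A[r-1]<x\le A[r]$. The claim that exactly $r-1$ cells are then smaller than $x$ belongs to $\Lang[\DIF,\FOLD]$. So does the claim that a strictly increasing array has at most $hi-lo+1$ values in $[lo,hi]$, for $lo\le hi$. The formulas are closed under negation, so the validity of such claims is decidable.
\end{example}

\section{$\SU$, A SOLVER FOR $\LU$}\label{solver}

The solver $\SU$ has three stages. It eliminates the arrays, converts the resulting $\LG$ formula into zone systems, and removes the zones one at a time. This section describes the first two stages, which take elementary time.

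Negation is removed first. A negated universal atom is witnessed by fresh integer variables. For a negated cardinality or $\Get$ atom, we name the true value and compare it, or state that the index is out of range. We then treat each disjunct of the disjunctive normal form separately. Finally, we name every set term that mentions an array by a set variable. Arrays of different kinds now occur in different conjuncts and can be eliminated independently.

\subsection{Eliminating arrays of kinds $\mathsf f$ and $\mathsf p$}

\begin{lemma}\label{l:fp}
The existence of arrays of kind $\mathsf f$ satisfying their conjuncts is definable in $\LG$ without $\Gap$. The same holds for kind $\mathsf p$.
\end{lemma}

\begin{proof}
For kind $\mathsf f$, write $\Get(A,s,t)$ as $s\in\{i\mid A[i]=t\}$. The conjuncts then have the form $X_l=\{i\mid\phi_l(i,\bar A[i])\}$. Cells at different positions can be chosen independently. So the arrays exist if and only if, for each set $J$ of subscripts, the positions that lie in exactly the sets $X_l$ with $l\in J$ all belong to
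\[
\Bigl\{i\ \Bigm|\ \exists\bar v:\bigwedge_{l\in J}\phi_l(i,\bar v)\land\bigwedge_{l\notin J}\lnot\phi_l(i,\bar v)\Bigr\}.
\]

For kind $\mathsf p$, take a solution. A position is \emph{named} if it is the value of a term in a guard, of a limit of a $\CAL$ interval, or of the index in a $\Get$ atom. The \emph{blocks} are the singletons of named positions and the maximal intervals of other positions. Split each block into \emph{classes} according to the truth values of the formulas in the $\CAL$ atoms. The number of classes has a bound $h$ that depends only on the formula.

Choose one representative of each class. Divide each block into consecutive intervals, one per class and of the same size as that class, in the order of the representatives. Let $\pi$ send each interval to its representative. Then $\pi$ is monotone and maps each block into itself. Hence, if an $\APF$ guard holds of some indexes, it holds of their images. The arrays $A\circ\pi$ therefore satisfy the $\APF$ atoms, and they satisfy the $\CAL$ and $\Get$ atoms by construction.

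We may thus assume that $[1,N]$ consists of at most $h$ intervals on which all these arrays are constant. Guess the limits and the values. Every conjunct becomes a Presburger formula.
\end{proof}

\subsection{Eliminating arrays of kind $\mathsf d$}

\begin{lemma}\label{l:d}
The existence of arrays of kind $\mathsf d$ satisfying their conjuncts is definable in $\LG$.
\end{lemma}

\begin{proof}
An \emph{upper mark} requires $A[i]\le t$ for all $i$ in a given set. A \emph{lower mark} requires $t\le A[i]$ there. The conjunct $X=\{i\mid A[i]\le t\}$ is an upper mark on $X$ together with the lower mark $t+1$ on its complement. A $\Get$ atom gives a range condition and two marks. A $\DIF$ atom that compares $A[i]$ with $t$ is a mark on $\{i\mid\exists j\in[1,N]:\gamma\}$. The remaining conjuncts have the form $\forall i,j:\gamma\implies A[i]-B[j]\le c$.

\smallskip
\emph{Step 1: making the constraints local.}
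By splitting the guard, we may assume that it is $\alpha(i)\land\beta(j)$ conjoined with one of $j-i=\pm e$, $j-i\ge e$ and $j-i\le-e$, for a constant $e\ge0$. In the case $j-i\ge e$, take a new array $M$ and require, for all indexes in range,
\[
\alpha(i)\implies A[i]\le M[i],\qquad M[i]\le M[i+1],\qquad \beta(i+e)\implies M[i]-B[i+e]\le c .
\]
These conditions imply the atom. Conversely, they are met by $M[i]=\max\{A[i']\mid i'\le i,\ \alpha(i')\}$, with a sufficiently small constant where this set is empty. The case $j-i\le-e$ is symmetric. Constant offsets are removed by introducing shifted copies, $B'[i]=B[i+1]$ for $i<N$.

Every difference constraint now relates cells at equal or adjacent positions. Its guard is a Boolean combination of tests $i\le t$ and congruences modulo one constant $h$.

\smallskip
\emph{Step 2: making them uniform.}
Guess the order of the terms in the guards. They cut $[1,N]$ into boundedly many \emph{segments} on which all tests $i\le t$ are constant. In each segment, group the positions into \emph{columns} of $h$ consecutive positions that start at multiples of $h$. Boundedly many positions are left over.

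List the cells of the columns of one segment as vectors $v(1),\dots,v(n)\in\num^d$. For $n\ge2$, the constraints among them say that $(v(i),v(i+1))\in R$ for all $i<n$, where $R$ is a fixed conjunction of difference constraints. Constraints inside a column are included in $R$ for both arguments. We call such a sequence an \emph{$R$-sequence}. Let $E$ be the number of conjuncts of $R$, and put $K=(E+1)!+1$.

\emph{Pin} the leftover cells and the cells in the first and last $K$ columns of each segment; that is, name their values by fresh integer variables. If $n\le2K$, pin the whole segment. Constraints and marks that involve only pinned cells are definable in $\LG$. All others lie within the columns of one segment. So it suffices to treat a segment with $n>2K$.

We represent a column by its first position. The columns in which a given coordinate carries a given mark then form a set term. This representation multiplies distances by the constant $h$, which is harmless below.

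\smallskip
\emph{Step 3: reducing to pairs of marks.}
For coordinates $a,b$ and $e\in\num$, let $\delta_{ab}(e)\in\num\cup\{\pm\infty\}$ be the supremum of $w_b(e)-w_a(0)$ over all $R$-sequences $w$ indexed by $[\min(0,e)-K,\ \max(0,e)+K]$. We claim that the segment can be filled if and only if the following hold.
\begin{enumerate}[label=(\roman*)]
\item\label{c:one} Some $R$-sequence on $[1,n]$ has the pinned values. Moreover, for each cell and each mark on it, some such sequence satisfies that mark at that cell.
\item\label{c:two} If $i,j$ are unpinned columns, the cell $(a,i)$ has the upper mark $t$, and the cell $(b,j)$ has the lower mark $t'$, then $t'-t\le\delta_{ab}(j-i)$.
\end{enumerate}
Both conditions are clearly necessary.

For sufficiency, form the graph on the cells that has an edge of weight $c$ from $u'$ to $u$ for each constraint $u-u'\le c$. By \ref{c:one} it has no negative cycle. Regard each pinned value as both an upper and a lower mark. By the negative cycle criterion for difference constraints, it is enough to prove $t'\le t+\omega$ whenever $\omega$ is the least weight of a path from a cell $(a,i)$ with upper mark $t$ to a cell $(b,j)$ with lower mark $t'$. Choose a path of weight $\omega$ with the fewest edges. It is simple.

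Suppose that the path meets a pinned cell, of value $x$. This cell splits it into parts of weights $\omega_1$ and $\omega_2$. Condition \ref{c:one} gives $x\le t+\omega_1$ and $t'\le x+\omega_2$, as required.

Now suppose that it meets no pinned cell. We show that it stays within the columns $[\min(i,j)-K,\ \max(i,j)+K]$. Otherwise, by symmetry, it crosses each of the first $K$ boundaries between columns to the right of $\max(i,j)$. At each boundary, record in order the conjuncts of $R$ by which the path crosses. No conjunct is repeated in a record, so there are fewer than $K$ possible records. Hence two of these boundaries have the same record.

We can then delete the columns between the two boundaries, or insert a second copy of them, and join the pieces of the path in the order of the crossings. This gives two walks from $(a,i)$ to $(b,j)$, of weights $\omega-\eta$ and $\omega+\eta$ for some $\eta$. The second walk extends fewer than $K$ columns further than the original, which avoids the last $K$ columns. So both walks lie in the graph, and $\eta=0$. But the first walk has fewer edges, a contradiction.

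It follows that $\delta_{ab}(j-i)\le\omega$, and \ref{c:two} proves the claim.

\smallskip
\emph{Step 4: writing the conditions in $\LG$.}
By Theorem~\ref{t:closure}, condition \ref{c:one} consists of a Presburger formula and inclusions $X\subseteq\{i\mid\theta(i)\}$. By the same theorem, each $\delta_{ab}$ is Presburger definable. So we can compute $e_0\ge1$ and a modulus such that, on each residue class, $\delta_{ab}$ is affine or constantly $+\infty$ or $-\infty$ for $e\ge e_0$, and likewise for $e\le-e_0$.

Fix two marks in \ref{c:two}, and let $X$ and $Y$ be the sets of unpinned columns carrying them. For each $e$ with $|e|<e_0$, require that $t'-t\le\delta_{ab}(e)$ or $(X+e)\cap Y=\emptyset$.

For $e\ge e_0$, split $X$ and $Y$ into residue classes and treat one pair of classes at a time. Put $X'=X+(e_0-1)$. The pairs in question are now those with $i\in X'$, $j\in Y$ and $i<j$. After a case distinction on Presburger formulas, the requirement on such a pair is one of
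\[
\mathit{true},\qquad \mathit{false},\qquad j-i\le p,\qquad j-i\ge p,
\]
where $p$ is Presburger definable from $t'-t$. The second and third need only be checked for $i=\min X'$ and $j=\max Y$, when these exist and $i<j$. The fourth is $\Gap(X',Y,p)$. For $e\le-e_0$, exchange $X$ and $Y$.
\end{proof}

\subsection{Zone systems}

\begin{definition}[Zone system]
A \emph{zone system} consists of:
\begin{itemize}
\item a finite directed multigraph of states and transitions, with an initial and a final state;
\item sets of states $S_1,\dots,S_m$, called \emph{zones}, which may overlap but contain neither the initial nor the final state;
\item a Presburger formula $\Psi(y,p)$, where $y$ has one entry per transition and $p=(p_1,\dots,p_m)$.
\end{itemize}
A \emph{candidate} is a path from the initial to the final state, together with $p\in\nat^m$, such that $\Psi(y,p)$ holds for the vector $y$ of its transition counts. A \emph{stay} in $S_r$ is a maximal nonempty sequence of consecutive visits to states of $S_r$. It is \emph{long} if it has at least $p_r$ visits. A \emph{solution} is a candidate all of whose stays are long.
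\end{definition}

\begin{lemma}\label{l:zones}
From an $\LG$ formula one can compute finitely many zone systems, one of which has a solution if and only if the formula is satisfiable. If $\Gap$ does not occur, they have no zones.
\end{lemma}

\begin{proof}
Consider a conjunction of atoms, and name all set terms by variables. In a comprehension $\{i\mid\theta(i)\}$, eliminate the quantifiers of $\theta$, guess the residues of the integer variables, and name the quotients that bound $i$. The set becomes a Boolean combination of residue classes and initial intervals. An initial interval is determined by its cardinality. Apart from $\Gap$, we are left with a regular condition on the sets and a Presburger condition on their cardinalities and $N$. These numbers are sums of transition counts of an automaton for the regular condition.

For an atom $\Gap(X,Y,t)$, call $(i,j)\in X\times Y$ \emph{critical} if $i<j$ and no element of $X\cup Y$ lies strictly between them. Every pair in $X\times Y$ with $i<j$ encloses a critical pair. So the atom holds if and only if $j-i\ge t$ for all critical pairs.

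The intervals $[i,j-1]$ of the critical pairs are disjoint. Let the automaton guess and verify whether the position just read lies in such an interval, and remember the parity of the number of intervals begun. This gives two zones, whose stays are exactly the odd-numbered and the even-numbered intervals. Their parameter is $\max(t,0)$. Finally, guess the accepting state.
\end{proof}

\section{$\SU$ IS A DECISION PROCEDURE}\label{proofs}

A system without zones is decided by Parikh's theorem. We show how to remove one zone from a system with $m\ge1$ zones. We first find the stays that can be lengthened without violating $\Psi$. The time spent in the remaining stays has a linear upper bound and a lower bound that is a product, as in \eqref{eq:product}. Comparing the two bounds shows that some factor is small.

Guess the set of transitions used, delete the other transitions and the unused states, and require each remaining count to be positive. Write $\Psi$ as a disjunction of linear systems over $\nat$, and guess a disjunct. We may thus assume that \emph{every candidate visits every state} and that
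\[
\Psi(y,p)\iff\exists z\in\nat^n:\ M(y,p,z)=b
\]
for an integer linear map $M$.

\subsection{Soundness and completeness}

Let $F$ be a set of states. An \emph{$F$-solution} is a candidate in which every stay is long or visits $F$. A cycle is \emph{quiet} if all its states belong to exactly the same zones. An \emph{$F$-cycle} is a path from a state of $F$ to itself, all of whose stays visit $F$. An \emph{$F$-pump} is a finite multiset of quiet cycles and $F$-cycles whose total transition count $y'$ satisfies $M(y',0,z')=0$ for some $z'\in\nat^n$.

Put $F_0=\emptyset$. Let $F_{l+1}$ consist of $F_l$ and all states of quiet cycles that occur in $F_l$-pumps. The quiet cycles and the $F_l$-cycles at a given state form regular languages, so $F_{l+1}$ is computable by Parikh's theorem. From now on, $F$ denotes the set at which this sequence stabilizes. Thus
\begin{equation}\label{eq:fix}
\text{every quiet cycle of an $F$-pump lies within $F$.}
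\end{equation}

\begin{lemma}\label{l:repair}
If there is an $F$-solution, then there is a solution.
\end{lemma}

\begin{proof}
It suffices to turn an $F_{l+1}$-solution into an $F_l$-solution. Call a stay \emph{bad} if it is not long and avoids $F_l$. Every bad stay visits $F_{l+1}\setminus F_l$.

Inserting a quiet cycle at a visit to one of its states only extends the stays that contain this visit. Inserting an $F_l$-cycle at a visit to its first state creates or changes only stays that then visit $F_l$. So neither operation creates a new bad stay.

Take a bad stay in $S_r$, and a state $q\in F_{l+1}\setminus F_l$ in it. Some $F_l$-pump has a quiet cycle through $q$. Insert $p_r$ copies of this pump into the path. The copies of that cycle go into the bad stay. The other cycles go to any visits to their first states, which exist since all states are visited. The result is a candidate with the same $p$ and fewer bad stays. Repeat until none is left.
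\end{proof}

A stay is \emph{open} if it avoids $F$. Let $k_r$ be the number of open stays in $S_r$.

\begin{lemma}\label{l:bound}
One can compute $B$ such that, in every solution, there is an $r$ with $p_r\le B$ or $k_r\le B$.
\end{lemma}

\begin{proof}
Tag each visit, for each zone that contains its state, as follows. The tag is \emph{open} if the stay is open. It is \emph{after} if the stay has visited $F$ by now, counting the present visit. Otherwise it is \emph{before}. The tags for one zone are characterized by local rules:
\begin{itemize}
\item at a state of $F$ the tag is \emph{after};
\item at other states, a stay begins with \emph{open} or \emph{before}, and continues with an unchanged tag;
\item a stay tagged \emph{open} cannot continue into $F$, and a stay tagged \emph{before} cannot end.
\end{itemize}
Let $\widehat G$ be the finite graph of tagged states given by these rules. Every path from the initial to the final state lifts uniquely to $\widehat G$.

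Let $f$ count the transitions of the lifted path. Then $(f,p,z)$ solves a linear system over $\nat$, made of the flow equations of $\widehat G$ and $M(y(f),p,z)=b$. Let $Z$ count the transitions whose target has an \emph{open} tag. The numbers $Z$ and $k_r$ are linear functions of $f$ with nonnegative coefficients.

\smallskip
\emph{Claim.} If $(f',p',z')$ is a nonnegative integer solution of the homogeneous system with $p'=0$ and $k_r(f')=0$ for all $r$, then $Z(f')=0$.

The vector $f'$ is a circulation, so it decomposes into cycles of $\widehat G$. None of them begins an open stay. Consider one whose projection is not quiet. It enters and leaves some zone, and by the rules it visits $F$ in between. At that visit no tag is \emph{open}. Since no open stay begins on the cycle, no tag is \emph{open} anywhere on it. So the cycle contributes nothing to $Z$. Moreover, started at that visit, it projects to an $F$-cycle.

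The projections of all the cycles therefore form an $F$-pump. By \eqref{eq:fix} the quiet ones lie within $F$, so they contribute nothing to $Z$ either. This proves the claim.

\smallskip
Every solution of the linear system is one minimal solution plus a sum of minimal nonzero solutions of the homogeneous system. Let $\Delta\ge1$ bound $Z$ on all these finitely many vectors. By the claim, each homogeneous summand with $Z>0$ adds at least $1$ to $\sum_r(k_r+p_r)$. Hence
\[
Z\le\Delta\Bigl(1+\sum_{r=1}^m(k_r+p_r)\Bigr).
\]
In a solution of the zone system, the open stays in $S_r$ are disjoint and long. So $k_rp_r\le Z$ for every $r$.

Put $B=(2m+1)\Delta$, and suppose that all $k_r$ and $p_r$ exceed $B$. Let $\mu$ be the largest of them, attained for the zone $S_r$. Then $k_rp_r>B\mu\ge\Delta(1+2m\mu)\ge Z$, a contradiction.
\end{proof}

\begin{theorem}[Zone elimination]\label{t:elim}
From a system with $m\ge1$ zones one can compute, in elementary time, finitely many systems with $m-1$ zones, one of which has a solution if and only if the given system has one.
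\end{theorem}

\begin{proof}
For each $r$ we build systems of two types. In both, $S_r$ ceases to be a zone, $p_r$ is existentially quantified, and the other zones are replaced by their preimages in a product graph. The final state of the product is guessed.
\begin{enumerate}
\item For each $c\le B$, require $p_r=c$. Take the product with a counter, capped at $c$, that checks that all stays in $S_r$ have at least $c$ visits.
\item Take the product of $\widehat G$ with a counter that numbers the open stays in $S_r$ and allows at most $B$ of them. The length of the $l$-th open stay is now a sum of transition counts. For each $l\le B$, require this sum to be $0$ or at least $p_r$.
\end{enumerate}
By Lemma~\ref{l:bound}, every solution of the given system lifts to a solution of one of these systems. Conversely, a solution of any of them projects to an $F$-solution, and Lemma~\ref{l:repair} applies. The set $F$ and the bound $B$ are computed in elementary time.
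\end{proof}

\subsection{Termination}\label{termination}

\begin{proof}[Proof of Theorem~\ref{t:lu}]
Lemmas~\ref{l:fp}, \ref{l:d} and~\ref{l:zones} reduce a formula to zone systems in elementary time. In particular, the number $m$ of zones is elementary. After $m$ rounds of Theorem~\ref{t:elim} no zone remains. Each round is bounded by one fixed elementary function of the size of its input. So the total time is bounded by a tower of elementary height.
\end{proof}

The combinations $\{\CAL,\FLAT,\FOLD\}$ and $\{\APF,\CAL\}$ produce no $\Gap$ atoms, so they are decided in elementary time. The same holds for $\DIF$ alone. There we replace each bound $t$ on cells by a constant array whose first cell is $t$. In Lemma~\ref{l:d} we also cut the segments at the indexes of the $\Get$ atoms. All marks are then on pinned cells, so condition \ref{c:two} can be omitted. This proves the upper bounds of Theorem~\ref{t:cost}.

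\section{THE LIMITS OF UNIFICATION}\label{limits}

\subsection{Undecidable combinations}

\begin{proof}[Proof of Theorem~\ref{t:class}]
Decidability has been shown. A set $\mathcal C$ contained in none of the three combinations includes one of the five pairs below.

Take a two-counter machine whose halting state loops. Its step relation $T\subseteq\num^3\times\num^3$ is Presburger definable. The machine halts if and only if there are $N$ and three arrays $\bar A$ such that $\bar A[1]$ is the initial configuration, $\bar A[N]$ is halting, and $T(\bar A[i],\bar A[i+1])$ holds for $i<N$. The first two conditions use only $\Get$. We express the third.

\emph{$\DIF$ with $\APF$, with $\CAL$, or with $\FLAT$.} In $\DIF$, state $\bar B[i]=\bar A[i+1]$ for $i<N$. Each of the other three logics can state $\forall i:T(\bar A[i],\bar B[i])$.

\emph{$\APF$ with $\FLAT$.} In $\FLAT$, state $\forall i:I[i]=i$. In $\APF$, state
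\begin{equation}\label{eq:step}
\forall i,j:\ I[j]\ne I[i]+1\ \lor\ T(\bar A[i],\bar A[j]).
\end{equation}

\emph{$\APF$ with $\FOLD$.} A fold checks that $C$ is $0,1,0,1,\dots$. In $\APF$, state
\[
\forall i,j:\ i\le j\implies(C[i]=C[j]\lor I[i]<I[j]).
\]
Then $I$ is strictly increasing. With $I[1]=1$ and $I[N]=N$ this forces $I[i]=i$, and we use \eqref{eq:step} again.
\end{proof}

In particular, merging any two kinds of $\LU$ makes it undecidable.

The last argument also applies to $\LQA$. That language has the predicate $\mathit{arr}(A,N)$, which says that $A$ is an array of length $N$. It also has nested RUQ over pairs, in which quantified variables may be compared with each other and with linear terms in the free variables.

\begin{proposition}\label{p:lqa}
Satisfiability of $\LQA$ over integer arrays is undecidable.
\end{proposition}

\begin{proof}
The formula
\[
\mathit{arr}(S,N)\land(\forall(i,x)\in S:1<x\land x<N+2)\land(\forall(i,x),(j,y)\in S:i<j\implies x<y)
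\]
forces $S=\{(i,i+1)\mid i\in[1,N]\}$. Store a run in three arrays of length $N$, with the counter values increased by one and confined to $[1,N]$. Inside an RUQ, a read $A[u]$ at a quantified variable $u$ is obtained by a further quantifier $\forall(i,x)\in A$ under the hypothesis $i=u$. In particular, $u+1$ is available as $S[u]$. So a nested RUQ that uses only comparisons states the step relation between consecutive positions.
\end{proof}

\begin{remark}
The solver described in \cite{CR} tests only those cardinalities whose sum is minimum, and this is incomplete. Consider $|E|=m\land|F|=n\land 2m+n=2\land(\forall x\in E:x<x)$. The minimum $(m,n)=(1,0)$ fails, but $(0,2)$ succeeds.
\end{remark}

\subsection{The cost of combining differences and folds}

We prove that $\LG$ is \Tower-hard, and then reduce it to $\Lang[\DIF,\FOLD]$. An atom $\Gap$ bounds distances only from below. The bounds become exact when the sum of the distances is as small as they allow. To state this, we need multiplication by large constants.

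An $\LG$ formula $\mu(x,y)$ \emph{multiplies by $K$} if all its solutions have $x\ge0$ and $y=Kx$, and if for each $x\ge0$ it has a solution for all sufficiently large $N$. Its auxiliary variables are renamed in each copy. In a \emph{counter machine}, each transition tests some counters for being zero or nonzero, and adds $-1$, $0$ or $1$ to each counter. All counters start at zero.

\begin{lemma}\label{l:machine}
Let $\mu$ multiply by $K\ge1$, and put $P=K+1$. For every counter machine there is an $\LG$ formula, using two copies of $\mu$, that describes exactly its runs with counters in $[0,K]$, for $N$ sufficiently large. The formula has a variable $n$ for the number of steps and, for each transition $e$, a set $X_e=\{1+Pj\mid\text{step $j$ uses $e$}\}$. Steps are numbered from $0$.
\end{lemma}

\begin{proof}
The two copies define $K$ and $Kn$. The conditions $Z\subseteq[1,Pn+1]$, $|Z|=n+1$ and $\Gap(Z,Z,P)$ force $Z=\{1+Pj\mid0\le j\le n\}$. The elements of $Z$ begin $n+1$ frames of length $P$, one per configuration. Require $N\ge P(n+1)$.

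Represent a counter by a set $C$ that consists of one element from each frame. The offset of that element is the value of the counter. This format, the control flow and the tests are regular conditions. So is the definition of the set $C_u$ of elements of $C$ in frames whose transition adds $u$ to the counter.

The atoms $\Gap(C_u,C,P+u)$, for $u\in\{-1,0,1\}$, say that each new value is at least the old value plus $u$. The equations $\min C=1$ and $\max C=1+Pn+|C_1|-|C_{-1}|$ say that the sum of these inequalities is an equality. So each of them is an equality.
\end{proof}

\begin{lemma}\label{l:lcm}
Let $\mu$ multiply by $K\ge2$. There is a formula, made of a constant number of copies of $\mu$ and a part of constant size, that multiplies by $L=\operatorname{lcm}(1,\dots,K)$.
\end{lemma}

\begin{proof}
We first build a formula $D(x,y)$, for $x,y\ge1$, with two properties:
\begin{enumerate}[label=(\alph*)]
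\item\label{d:a} if $D(x,y)$ holds, then $L$ divides $y$ and $y/L$ divides $x$;
\item\label{d:b} $D(x,Lx)$ holds for every $x\ge1$, when $N$ is sufficiently large.
\end{enumerate}

Consider a machine with two counters, whose sum we call $g$. A \emph{round} moves the whole sum from one counter to the other, one unit per step, and so takes $g$ steps. Between rounds the machine may take a \emph{header} step. A header chooses a sign in $\{-1,0,1\}$ for the rounds up to the next header, and may increase $g$ by one. The first step is a header that increases $g$. The last step is a header that does not.

Apply Lemma~\ref{l:machine}, and let $H$ be the set of positions of the headers. Require
\[
|H|=K^2+1,\qquad n=K^2(y+1)+1,\qquad \Gap(H,H,P(y+1)).
\]
Require also that exactly $K$ headers increase $g$, and that the signs of all rounds add up to $x$. These are conditions on cardinalities, since a round can be counted at its first step. Three more copies of $\mu$ provide $K^2$, $Ky$ and $K^2y$. This is $D$.

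The displayed conditions force exactly $y$ steps between consecutive headers. These steps form $y/g$ rounds, and $g$ takes every value in $[1,K]$. Hence $L$ divides $y$, and $x=\sum_g a_g\,y/g$ for some integers $a_g$. This proves \ref{d:a}.

The numbers $L/g$ have greatest common divisor $1$, so $\sum_ga_gL/g=1$ for some integers $a_g$. Reduce $a_g$ modulo $g$ for $g\ge2$, and compensate in $a_1$. Then $|a_g|\le K$ for all $g$. Take $y=Lx$, and use $K$ headers for each value of $g$, apart from the last header of the run. Give $|a_g|$ of them the sign of $a_g$, and the others the sign $0$. This proves \ref{d:b}.

By \ref{d:a} and \ref{d:b}, $D(1,\ell)$ defines $\ell=L$. Moreover, $D(x,y)$ implies $y\le Lx$. The opposite inequality $y\ge\ell x$ is defined by
\[
X\subseteq[1,y+1]\ \land\ |X|=x+1\ \land\ \Gap(X,X,\ell).
\]
Take the conjunction of these three formulas, and add the case $x=y=0$.
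\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cost}]
The upper bounds were proved in Section~\ref{termination}. For the lower bound, start from $y=7x$ and apply Lemma~\ref{l:lcm} $h$ times. We have $\operatorname{lcm}(1,\dots,K)\ge2^K$ for $K\ge7$ \cite{Nair}. So we obtain a formula of size $2^{O(h)}$ that multiplies by a constant larger than a tower of $h$ twos.

Every problem in \Tower{} is decided by a deterministic counter machine whose counters stay below a tower of elementary height. The input can be loaded by the finite control. Lemma~\ref{l:machine} therefore gives an elementary reduction of the problem to satisfiability of $\LG$. By Lemma~\ref{l:zones}, it reduces further to a finite disjunction of zone systems. We merge these into one system by taking their disjoint union, with new initial and final states; the transition counts tell the formula which component was used.

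It remains to express a system with $m$ zones in $\Lang[\DIF,\FOLD]$. Use one array $A$, with a group of $m+1$ cells for each step of the path. The first cell of a group names the transition, and the others hold $m$ \emph{clocks}. A $\DIF$ atom states $A[i+m+1]\le A[i]+1$ at the clock positions, which are picked out by congruences.

One fold checks that the transitions form a path from the initial to the final state, and counts them. It also checks that clock $r$ is at most $0$ when the transition enters $S_r$, and at least $p_r$ when it leaves $S_r$. A failed check increases an error counter, which must end at $0$. All counters only increase. A Presburger atom states $\Psi$ and that $m+1$ divides $N$.

A clock gains at most one per step, so every stay is long. Conversely, given a solution, let clock $r$ be the number of steps since the path last entered $S_r$, and $0$ before the first entry.
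\end{proof}

\section{DISCUSSION AND RELATED WORK}\label{relwork}

The questions answered here, and the idea of using set theory as the common language, come from Cristi\'a and Rossi \cite{CR}. Sets of integers with cardinality and intervals are treated in their earlier work \cite{CRint}. Wies, Piskac and Kuncak \cite{WPK} combine theories that share sets by reducing each one to Boolean algebra with Presburger arithmetic. By \eqref{eq:product}, no such reduction can preserve the values of the integer variables of $\Lang[\DIF,\FOLD]$.

Bradley, Manna and Sipma \cite{BMS} show that arithmetic on quantified indexes makes their fragment undecidable. Habermehl, Iosif and Vojnar \cite{HIV} exclude disjunctions of value constraints for the same reason. Our five undecidable pairs are simple variations on these observations. The monotone map in Lemma~\ref{l:fp} adapts the projection argument of \cite{BMS}. The constraint graph in Lemma~\ref{l:d} is the one used in \cite{HIV,BIL}, and the records at the boundaries are the crossing sequences of two-way automata. What the lemma adds is a description of the arbitrary sets of positions at which given bounds can be imposed.

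Daca, Henzinger and Kupriyanov \cite{DHK} decide their logic through counter machines with boundedly many reversals, and Lemma~\ref{l:fold} restates that idea with sets. The combination $\{\CAL,\FLAT,\FOLD\}$ is close to the work of Alberti, Ghilardi and Pagani \cite{AGP} and of Raya and Kun\v{c}ak \cite{RK22,RK24}, who join pointwise constraints with counting and with regular conditions. We claim no new technique for that case.

A zone system without zones is a Parikh automaton \cite{KR}. Zones resemble the lower-bound parameters of parametric timed automata \cite{HRSV}, which can simply be set to zero when testing emptiness. That is not possible here, because $\Psi$ ties the parameters to the transition counts. The alternative between pumping and bounding in Section~\ref{proofs} is modelled on the decomposition method for vector addition systems \cite{Kos}. The coding of counters by offsets in Lemma~\ref{l:machine} is familiar from timed automata \cite{AHV}. We know of no earlier decision procedure or lower bound for the combination of \cite{HIV} and \cite{DHK}.

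\section{FINAL REMARKS}\label{concl}

Over finite integer arrays, one decidable set language contains the five logics studied here, provided that each array keeps to one of three kinds. No two kinds can be merged. Difference properties and folds can be applied to the same array, but no elementary algorithm decides that combination.

The classification does not cover infinite arrays, nor the logics with $\lambda$-terms or concatenation that are also surveyed in \cite{CR}. The solver has not been implemented. Its non-elementary cost comes only from the $\Gap$ atoms, so it would be useful to know which verification conditions can be translated with few of them.

\end{document}
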